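# LOWER-C¹ FUNCTIONS AS ITERATED SUPREMA WITH UNIFORMLY CONVERGENT SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Spingarn proved that a locally Lipschitz function on $\mathbb R^n$ has a strictly submonotone subdifferential exactly when it is locally the maximum of a compact family of $C^1$ functions. We show that the family can be taken to be the closure of an $n$-fold sequence whose $n$ successive suprema all converge locally in the Lipschitz norm. For such a function with all subdifferentials of dimension at most $k$, where $1\le k\le n$, only $k$ suprema are needed, although compactness is not asserted for $k<n$. On a cube it is then within Lipschitz distance $O(1/N)$ of a maximum of $N$ functions built from $C^1$ functions in $k-1$ rounds of finite maxima and limits. For $n\ge2$, convex examples show that neither the number $k$ nor the order $1/N$ can be improved.

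## 0. Introduction

The subdifferential of a maximum of finitely many smooth functions is read off from the active gradients. It is therefore useful to know how far more general nonsmooth functions, together with their subdifferentials, can be reduced to finite maxima.

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Its Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$. Spingarn [13] calls $\partial f$ *strictly submonotone* if, for every $\bar x$,
$$\liminf_{\substack{x,y\to\bar x,\ x\ne y\\ \xi\in\partial f(x),\ \zeta\in\partial f(y)}}\frac{\langle \xi-\zeta,x-y\rangle}{|x-y|}\ge0 .$$
His main theorem [13, Theorem 3.9] says that this holds if and only if $f$ is *lower-$C^1$*. That is, near each point $f(x)=\max_{s\in S}g(x,s)$, with $S$ compact and $g$, $\nabla_xg$ jointly continuous.

Rockafellar [12] found the analogue for lower-$C^2$ functions, and Daniilidis and Malick [7] treated Hölder gradients. Strict submonotonicity was identified with the approximate convexity of Ngai, Luc and Théra [11] by Daniilidis and Georgiev [5]; see [6] for lower semicontinuous functions. Representations of semiconvex functions with a general modulus are given by Cannarsa and Sinestrari [2] and, in superreflexive spaces, by Duda and Zajíček [9].

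These representations do not provide finite maxima whose subdifferentials are uniformly close to $\partial f$. The closest result we know is due to Kunisch and Vásquez-Varas [10, Proposition 2.1]. Up to a sign, they write a Lipschitz semiconvex function with linear modulus, on a bounded convex domain, as the supremum of a sequence of $C^2$ functions. The gradients of the partial maxima converge in $L^p$ for $p<\infty$, and uniformly on compact sets of differentiability points. For sublinear functions, approximation in the Lipschitz norm by finite maxima of linear functions amounts to approximation by polytopes in the Demyanov metric, for which see [8].

We obtain uniform convergence by iterating the supremum. The main result, Theorem 4.8, says that $\partial f$ is strictly submonotone if and only if
$$f=\sup_{i_1}\ \sup_{i_2}\cdots\sup_{i_n}\ g_{i_1\dots i_n}\quad\text{on }\mathbb R^n,$$
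where the $g_{i_1\dots i_n}$ form a relatively compact subset of $C^1(\mathbb R^n)$ and the partial maxima of each supremum converge locally in the Lipschitz norm. In particular their subdifferentials converge locally uniformly in the Hausdorff metric. Taking the closure of the family for $S$ gives Spingarn's representation.

The number of suprema is controlled by the subdifferential. If also $\dim\partial f(x)\le k$ for all $x$, where $1\le k\le n$, then $k$ suprema suffice, without the assertion of compactness when $k<n$. Theorem 4.9 gives a corresponding approximation on a cube with error at most $C_nL/N$. Here $L$ is a Lipschitz constant of $f$ near the cube, and $N$ is the number of terms in the outer maximum. The bound does not depend on any modulus of submonotonicity. By Theorem 2.3, both $k$ and the order $1/N$ are optimal for $n\ge2$, even among convex functions.

The classes involved are defined in §I, and the examples are constructed in §II. Tools are collected in §III. In §IV a function of $n$ variables is approximated by a finite maximum of functions that are nonsmooth in only $n-1$ variables, and the theorems follow by induction. The supporting functions in Lemma 3.4 are Spingarn's. Smoothed maxima are a standard device (see, for example, Azagra [1]), as is the use of a linear perturbation to make a maximizer unique.

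A *cube* is closed, has nonempty interior, and has edges parallel to the axes. The Lipschitz constant of $h$ on a cube $Q$ is $\operatorname{Lip}_Qh=\operatorname{ess\,sup}_Q|\nabla h|$. We write $B$ for the closed unit ball and $e_1,\dots,e_n$ for the standard basis. The space $C^1(\mathbb R^n)$ carries locally uniform convergence of functions and gradients. The letter $C$ denotes constants depending only on $n$.

We use the following facts from [4, Chapter 2].

- The map $\partial f$ is upper semicontinuous, and $\partial(f+g)\subset\partial f+\partial g$.
- The subdifferential of a finite maximum lies in the convex hull of the subdifferentials of the active functions.
- For $x\ne y$, we have $f(y)-f(x)=\langle\zeta,y-x\rangle$ for some $z$ strictly between $x$ and $y$ and some $\zeta\in\partial f(z)$ (Lebourg's theorem).

We also use the implication
$$f(x+w)\ge f(x)+\langle\xi,w\rangle-o(|w|)\quad\Longrightarrow\quad\xi\in\partial f(x).\tag{0.1}$$

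## I. Strong convergence

We say that $f_m\to f$ *strongly on $Q$* if $\max_Q|f_m-f|+\operatorname{Lip}_Q(f_m-f)\to0$, and *strongly* if this holds on every cube. In the interior of $Q$, the Hausdorff distance between $\partial f_m(x)$ and $\partial f(x)$ is at most $\operatorname{Lip}_Q(f_m-f)$; compare [14, Proposition 5.2].

A *strong $0$-fold supremum* is a single function. For $k\ge1$, we call
$$f=\sup_{i_1}\cdots\sup_{i_k}g_{i_1\dots i_k}\qquad(i_1,\dots,i_k\in\mathbb N)$$
a *strong $k$-fold supremum* if each $f_i=\sup_{i_2}\cdots\sup_{i_k}g_{ii_2\dots i_k}$ is a strong $(k-1)$-fold supremum and $\max(f_1,\dots,f_m)\to f$ strongly. The same terminology applies on a fixed cube.

For lower bounds we allow arbitrary approximating sequences. Put $\mathcal L_0=C^1(\mathbb R^n)$. Let $\mathcal L_{k+1}$ consist of the strong limits of sequences of finite maxima of members of $\mathcal L_k$. These classes increase with $k$, and every strong $k$-fold supremum of $C^1$ functions belongs to $\mathcal L_k$.

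**(1.1) PROPOSITION.** *Every member of $\mathcal L_k$ has a strictly submonotone subdifferential.*

PROOF. The property holds for $C^1$ functions. It passes to finite maxima by Spingarn's theorem, since a finite maximum of lower-$C^1$ functions is lower-$C^1$. Suppose that $f_m\to f$ strongly and each $f_m$ has the property. If $\bar x\in\operatorname{int}Q$, the lower limit in the definition, taken for $f$, is at least $-2\operatorname{Lip}_Q(f_m-f)$ for every $m$. Hence it is nonnegative. ∎

**(1.2) PROPOSITION.** *If $M:\mathbb R^m\to\mathbb R$ is $C^1$ and nondecreasing in each variable, and $g_1,\dots,g_m\in\mathcal L_k$, then $M(g_1,\dots,g_m)\in\mathcal L_k$. In particular $\mathcal L_k$ is closed under addition. Membership in $\mathcal L_k$ is also preserved by restriction to a coordinate subspace and by composition with a coordinate projection.*

PROOF. We use induction on $k$, the case $k=0$ being clear. By monotonicity,
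$$M\Big(\max_pa_{1p},\dots,\max_pa_{mp}\Big)=\max_{p_1,\dots,p_m}M(a_{1p_1},\dots,a_{mp_m}).$$
Composition with $M$ preserves strong convergence, by the chain rule almost everywhere and the uniform continuity of $\nabla M$ on bounded sets. This proves the first assertion. The last two operations commute with finite maxima and preserve strong convergence. ∎

## II. Lower bounds

Call a locally Lipschitz function $g$ *smooth at $x$* if $\partial g(x)$ is a singleton. Then $g$ is differentiable at $x$, and the Lipschitz constant of $g-\langle\nabla g(x),\cdot\rangle$ on $x+tB$ tends to zero with $t$. Smoothness at $x$ passes to strong limits. A finite maximum of functions smooth at $x$ is smooth at $x$ if the active gradients coincide.

**(2.1) LEMMA.** *Let $f$ be locally Lipschitz. Suppose that $x_m\to x\in\operatorname{int}Q$, that $0\ne b_m\to0$, and that for some constants $c_m$*
$$f(x_m+te_n)=\sqrt{t^2+b_m^2}+t+c_m\qquad(t\in\mathbb R).$$
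*If $g_1,\dots,g_N$ are smooth at $x$, then $\operatorname{Lip}_Q(f-\max_ig_i)\ge1/N$.*

PROOF. Let $\lambda$ be this Lipschitz constant, and fix $a\in(0,2)$. The derivative of $t\mapsto f(x_m+te_n)$ takes the value $a$ at a point that tends to zero as $m\to\infty$. Moving this point slightly, we find $t_m\to0$ at which the derivatives tend to $a$, and at which the functions $t\mapsto g_i(x_m+te_n)$ and their maximum are differentiable.

The derivative of the maximum at $t_m$ is that of an active function. It therefore approaches the set of the $N$ numbers $\langle\nabla g_i(x),e_n\rangle$. So $a$ lies within $\lambda$ of one of them. Thus $N$ intervals of length $2\lambda$ cover $(0,2)$. ∎

We next construct a set at most of whose points every member of $\mathcal L_{n-1}$ is smooth. Let $n\ge2$, and let $E\subset[0,1]$ be the Cantor set. Choose disjoint countable dense subsets $E_1,\dots,E_n$ of $E$, consisting of two-sided limit points of $E$. Enumerate $E_l$ as $(d_{li})_{i\ge1}$, and set
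$$\gamma_l(t)=\frac1{2n}\sum_i2^{-i}(t-d_{li})_+ .$$
This function is convex and nondecreasing, and its corners are exactly the points of $E_l$. With $\gamma=(\gamma_1,\dots,\gamma_n)$, put
$$\Psi(s)=\gamma(s_1)+\dots+\gamma(s_{n-1}),\qquad\Phi(s)=s-\Psi(s)\qquad(s\in\mathbb R^n).$$
Note that $\Phi(s+te_n)=\Phi(s)+te_n$.

The map $\Psi$ is a contraction in the maximum norm. Hence $\Phi$ is a homeomorphism, and its inverse $\sigma$ is the limit of the iterates $\sigma^0(x)=x$, $\sigma^{m+1}(x)=x+\Psi(\sigma^m(x))$. By induction the iterates have convex components. So the components $\sigma_1,\dots,\sigma_n$ of $\sigma$ are convex.

A *slice of order $m$* is a set $A=A_1\times\dots\times A_{n-1}\times\{0\}$ in which $m$ of the factors $A_i$ equal $E$ and the others are singletons.

**(2.2) LEMMA.** *If $g\in\mathcal L_j$ and $A$ is a slice of order at least $j$, then $g$ is smooth at $\Phi(s)$ for all $s$ in a residual subset of $A$.*

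PROOF. The case $j=0$ is clear. Let $j\ge1$ and assume the lemma for $j-1$. The conclusion passes to strong limits of sequences, so we may suppose that $g=\max(g_1,\dots,g_N)$ with all $g_a\in\mathcal L_{j-1}$.

The closed sets $Z_{ab}=\{s\in A:g_a(\Phi(s))=g_b(\Phi(s))\}$ have nowhere dense boundaries in $A$. Hence the points $s$ that avoid these boundaries, and at whose images all the $g_a$ are smooth, form a residual set. Fix such a point. It suffices to show that $\nabla g_a=\nabla g_b$ at $\Phi(s)$ whenever $s\in Z_{ab}$. In that case $h=g_a-g_b$ vanishes on $\Phi(V)$ for an open neighborhood $V$ of $s$ in $A$.

Choose $i$ with $A_i=E$, and fix $l\in\{1,\dots,n\}$. Freezing the $i$th coordinate at a point of $E_l$ gives a slice of order at least $j-1$. By the induction hypothesis, there are points $\tilde s\in V$ arbitrarily close to $s$ such that $\tilde s_i\in E_l$ and $g_a,g_b$ are smooth at $\Phi(\tilde s)$.

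The curve $t\mapsto\Phi(\tilde s+te_i)$ has the one-sided derivatives $e_i-\gamma'_\pm(\tilde s_i)$ at zero. Along this curve, $h$ vanishes on sequences tending to $t=0$ from either side. So $\nabla h(\Phi(\tilde s))$ is orthogonal to both derivatives. Their difference is a nonzero multiple of $e_l$, whence $\langle\nabla h(\Phi(\tilde s)),e_l\rangle=0$. Letting $\tilde s\to s$ gives the same equation at $\Phi(s)$. Since $l$ was arbitrary, $\nabla h(\Phi(s))=0$. ∎

**(2.3) THEOREM.** *Let $n\ge2$ and $1\le k\le n$. There are a convex function $f:\mathbb R^n\to\mathbb R$, with $\dim\partial f(x)\le k$ for all $x$, and a cube $Q$ such that*
$$\operatorname{Lip}_Q\big(f-\max(g_1,\dots,g_N)\big)\ge1/N$$
*for every $N\ge1$ and all $g_1,\dots,g_N\in\mathcal L_{k-1}$. In particular $f\notin\mathcal L_{k-1}$.*

PROOF. By Proposition 1.2, an example remains one when inactive variables are added. So it is enough to treat $(n,k)=(2,1)$ and $k=n\ge2$.

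In the first case take $f(x)=\sqrt{x_2^2+x_1^4}+x_2$ and $Q=[-1,1]^2$. This function is convex and differentiable off the origin, and $\partial f(0)=\{0\}\times[0,2]$. Lemma 2.1 applies with $x_m=(1/m,0)$.

In the second case choose a $C^2$ function $\chi$ on $\mathbb R$ with zero set $E$, constant on $(-\infty,-1]$ and on $[2,\infty)$. Put $q(t)=(t+1)_+^2\max|\chi''|$ and $p=\chi+q$. Both functions are convex and nondecreasing. The function
$$H(a,b,c)=\sqrt{a^2+(b-c)^2}+a+b+c$$
is convex and nondecreasing in each variable. Therefore $f=H(\sigma_n,p\circ\sigma_1,q\circ\sigma_1)$ is convex, and
$$f(\Phi(s))=\sqrt{s_n^2+\chi(s_1)^2}+s_n+p(s_1)+q(s_1).$$

Let $A=E^{n-1}\times\{0\}$, and let $Q$ be a cube centered at the origin with $\Phi(A)\subset\operatorname{int}Q$. Given $g_1,\dots,g_N\in\mathcal L_{n-1}$, Lemma 2.2 provides $s\in A$ such that all of them are smooth at $x=\Phi(s)$. Changing only the first coordinate, choose $s^m\to s$ with $s_1^m\notin E$. Lemma 2.1 applies with $x_m=\Phi(s^m)$ and $b_m=\chi(s_1^m)$. ∎

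## III. Suprema with a common modulus

A *modulus* is a bounded, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. Write $\|\omega\|=\sup\omega$ and $\alpha(t)=\int_0^t\omega$. For $\lambda\ge1$ we have $\omega(\lambda t)\le\lambda\omega(t)$, and
$$\tfrac12t\omega(t)\le\alpha(t)\le t\omega(t),\qquad\alpha(\lambda t)\le\lambda^2\alpha(t),\qquad\alpha(s+t)\le2\alpha(s)+2\alpha(t).\tag{3.1}$$

Let $\mathcal H_n(\omega)$ be the set of $h\in C^1(\mathbb R^n)$ such that
$$|\nabla h(x)|\le\|\omega\|,\qquad|\nabla h(x)-\nabla h(y)|\le\omega(|x-y|)\qquad\text{for all }x,y.$$
Let $\mathcal S_n(\omega)$ be the set of real-valued suprema of nonempty subfamilies of $\mathcal H_n(\omega)$. For $n=0$ both classes consist of the constants.

The function $\alpha(|\cdot|)$ belongs to $\mathcal H_n(3\omega)$. Indeed, let $u,v$ be unit vectors, $a\ge b\ge0$, and $d=|au-bv|$. Then $a-b\le d$ and $b|u-v|\le d$, so
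$$|\omega(a)u-\omega(b)v|\le\omega(a-b)+2\omega(b|u-v|/2)\le3\omega(d).$$
It follows that $\alpha(\operatorname{dist}(\cdot,J))\in\mathcal H_1(3\omega)$ for a compact interval $J$, because the identity minus the projection onto $J$ is $1$-Lipschitz.

**(3.2) LEMMA.** *The class $\mathcal S_n(\omega)$ is convex. It is closed under addition of constants, and under real-valued suprema and pointwise limits. If $f\in\mathcal S_n(\omega)$, the following hold.*

(a) *For each $x$ there is $h\in\mathcal H_n(\omega)$ with $h\le f$ and $h(x)=f(x)$.*

(b) *For all $x,y$ and all $\xi\in\partial f(x)$,*
$$f(y)\ge f(x)+\langle\xi,y-x\rangle-\alpha(|y-x|).\tag{3.3}$$

(c) *The map $\partial f$ is strictly submonotone, and it is a singleton wherever $f$ is differentiable.*

PROOF. Assertion (a) follows from the Arzelà–Ascoli theorem. Applying that theorem to the functions in (a) gives closure under pointwise limits. The other closure properties are immediate.

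If $f$ is differentiable at $x$, then $\nabla f(x)=\nabla h(x)$ in (a), so (3.3) holds for $\xi=\nabla f(x)$. The inequality survives limits in $(x,\xi)$ and convex combinations in $\xi$. This proves (b). Adding (3.3) at $x$ and at $y$ gives strict submonotonicity. At a point of differentiability, (3.3) forces $\xi=\nabla f(x)$. ∎

The next lemma is the construction of [13], with a bound on the modulus.

**(3.4) LEMMA.** *Let $f$ be locally Lipschitz with $\partial f$ strictly submonotone. Let $U$ be a cube, and let $L>0$ satisfy $\operatorname{Lip}_Uf\le L$. Then $f$ agrees on $U$ with a member of $\mathcal S_n(\omega)$, for some modulus with $\|\omega\|=16L$.*

PROOF. Let $\eta(t)$ be the least nonnegative number such that $\langle\zeta-\xi,z-x\rangle\ge-\eta(t)|z-x|$ whenever $x,z\in\operatorname{int}U$, $|z-x|\le t$, $\xi\in\partial f(x)$ and $\zeta\in\partial f(z)$. Then $\eta\le2L$, and $\eta(t)\to0$ as $t\to0$ by compactness of $U$.

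The least concave majorant $\omega_0$ of $\max\{2\eta(t),4L\min(t,1)\}$ is a modulus with $\|\omega_0\|=4L$. Its integral satisfies $\alpha_0(t)\ge t\eta(t)$. By Lebourg's theorem, the functions
$$y\mapsto f(x)+\langle\xi,y-x\rangle-\alpha_0(|y-x|)\qquad(x\in\operatorname{int}U,\ \xi\in\partial f(x))$$
lie below $f$ on $U$. They belong to $\mathcal H_n(4\omega_0)$. Their supremum equals $f$ on $\operatorname{int}U$, and hence on $U$. ∎

We shall also need to remove singularities wherever there is room to lower a function.

**(3.5) LEMMA.** *Let $\varphi\in\mathcal S_m(\omega)$, and let $\varepsilon:\mathbb R^m\to[0,\infty)$ be continuous. There is $\psi\in\mathcal S_m(7\omega)$ such that $\varphi-\varepsilon\le\psi\le\varphi$ and $\psi$ is differentiable wherever $\varepsilon>0$.*

PROOF. We may assume $m\ge1$. Let $Z=\{\varepsilon=0\}$. If $Z\ne\emptyset$, replace $\varepsilon$ by $\min\{\varepsilon,\frac12\alpha(\operatorname{dist}(\cdot,Z))\}$, which has the same zero set.

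Let $P$ be the graph of $\partial\varphi$, and let $d=2m+1$. Choose a continuous injection $\beta:P\to[0,1/d]^d$ whose first coordinate is identically $1/d$. For $a\in[0,1]^d$ put
$$\varphi_a(w)=\sup_{(y,\xi)\in P}\big\{\varphi(y)+\langle\xi,w-y\rangle-2\alpha(|w-y|)-\varepsilon(y)\langle a,\beta(y,\xi)\rangle\big\}.$$
By (3.3), the expression in braces is at most $\varphi(w)-\alpha(|w-y|)$. For $y=w$ it is at least $\varphi(w)-\varepsilon(w)$. Hence $\varphi-\varepsilon\le\varphi_a\le\varphi$ and $\varphi_a\in\mathcal S_m(7\omega)$. Moreover the supremum is attained, and all maximizers lie in the compact part of $P$ where $\alpha(|w-y|)\le\varepsilon(w)$.

Fix $w\notin Z$. The last inequality shows that every maximizer has $y\notin Z$. The function $a\mapsto\varphi_a(w)$ is convex and Lipschitz. At an interior point where it is differentiable, its gradient equals $-\varepsilon(y)\beta(y,\xi)$ for every maximizer. The first coordinate of the gradient determines $\varepsilon(y)>0$, and the others then determine $(y,\xi)$.

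So the maximizer is unique for almost every $a$. A maximum of a compact $C^1$ family is differentiable wherever the maximizer is unique [3, Theorem 2.1]. Thus $\varphi_a$ is differentiable at $w$ for almost every $a$.

Set $\psi=\int_{[0,1]^d}\varphi_a\,da$. The $\varphi_a$ have a common Lipschitz constant, so $\psi$ is differentiable at each $w\notin Z$ by dominated convergence. As a pointwise limit of Riemann sums, $\psi$ belongs to $\mathcal S_m(7\omega)$ by Lemma 3.2. ∎

## IV. Iterated suprema

Until Theorem 4.8, let $n\ge1$ and $f\in\mathcal S_n(\omega)$, and let $D$ be the set of points where $f$ is differentiable. Given $0<\delta\le\|\omega\|$, put
$$\tau=\frac{\delta}{4\sqrt n},\qquad\rho=\min\{t:\omega(t)=\tau/64\},\qquad K=264n.$$
Then $\rho>0$, and $\rho$ decreases to zero with $\delta$. For $x\in D$, let $r(x)$ be the largest $r\in(0,\rho]$ such that
$$f(x+w)\le f(x)+\langle\nabla f(x),w\rangle+\delta|w|\qquad\text{for }|w|\le r.$$
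A minorant that is accurate on the scale $r(x)$ has nearly the right gradient.

**(4.1) LEMMA.** (a) *Let $x\in D$, and let $h$ be a $C^1$ function with $h(x)\ge f(x)-2\delta r(x)$. Suppose that $h\le f$ and $|\nabla h-\nabla h(x)|\le\eta$ on $x+\rho B$. Then $|\nabla h(x)-\nabla f(x)|\le3\delta+\eta$.*

(b) *Let $Q$ be a cube. Suppose that $G\in\mathcal S_n(\Lambda\omega)$, that $G\le f$, and that $G\ge f-2\delta r$ on $D\cap Q$. Then $0\le f-G\le2\delta\rho$ on $Q$, and $\operatorname{Lip}_Q(f-G)\le(3+\Lambda)\delta$.*

PROOF. For a unit vector $u$ and $r=r(x)$,
$$f(x)-2\delta r+r\langle\nabla h(x),u\rangle-\eta r\le h(x+ru)\le f(x+ru)\le f(x)+r\langle\nabla f(x),u\rangle+\delta r.$$
This gives (a).

The first claim in (b) follows from the density of $D\cap Q$ in $Q$. If $G$ is differentiable at $x\in D\cap Q$, take $h\in\mathcal H_n(\Lambda\omega)$ touching $G$ from below at $x$. Then $\nabla h(x)=\nabla G(x)$, and (a) applies with $\eta=\Lambda\omega(\rho)\le\Lambda\delta$. ∎

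We now produce such minorants with one partial derivative taken from a finite list. Once an index $j$ is chosen, $w'\in\mathbb R^{n-1}$ denotes $w$ with its $j$th coordinate deleted.

**(4.2) LEMMA.** *For each $x\in D$ there are an index $j$ and a vector $\xi$, with $|\xi|\le2\|\omega\|$ and $\xi_j\in\tau\mathbb Z$, such that for all $w$*
$$f(x+w)\ge f(x)-\delta r(x)+\langle\xi,w\rangle-K\alpha(|w'|)-K\alpha\big((|w_j|-\rho)_+\big).\tag{4.3}$$
*If $r(x)<\rho$, there is also a vector $v$, with $|v|=\delta/2$ and $|v_j|\ge2\tau$, such that for all $w$*
$$f(x+w)\ge f(x)-\delta r(x)+\langle\xi,w\rangle+\tfrac14|\langle v,w\rangle|-2\alpha(|w|).\tag{4.4}$$

PROOF. Write $p=\nabla f(x)$, $r=r(x)$ and $F(w)=f(x+w)-f(x)-\langle p,w\rangle$. The function $F$ satisfies (3.3), and in particular $F(w)\ge-\alpha(|w|)$.

When $j$ has been chosen, we put $a=|w'|$, $s=|w_j|$ and $b=\alpha((s-\rho)_+)$. For $s\ge2\rho$ we have $b\ge\alpha(s/2)$, so (3.1) gives
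$$\alpha(s)\le4b\quad\text{and}\quad\tau s\le256b\qquad(s\ge2\rho).$$

*Case $r=\rho$.* Take $j=1$ and $\xi=p+\mu e_1$, where $|\mu|\le\tau$ and $\xi_1\in\tau\mathbb Z$. Then
$$F(w)-\mu w_1\ge-2\alpha(a)-2\alpha(s)-\tau s.$$
If $s\le2\rho$, then $2\alpha(s)+\tau s\le8\rho\omega(\rho)+2\tau\rho\le\delta\rho$. If $s\ge2\rho$, the same quantity is at most $264b$. This proves (4.3).

*Case $r<\rho$.* By maximality of $r$, there is $z$ with $|z|=r$ and $F(z)=\delta r$. Let $\zeta\in\partial F(z)$. Note that $2\alpha(r)\le2r\omega(\rho)\le\delta r$. From
$$0=F(0)\ge\delta r-\langle\zeta,z\rangle-\alpha(r)$$
we obtain $|\zeta|\ge\delta/2$. Also, by (3.3) and (3.1),
$$F(w)\ge\delta r+\langle\zeta,w-z\rangle-\alpha(|w|+r)\ge\langle\zeta,w\rangle-|\zeta|r-2\alpha(|w|).$$

Put $\lambda=\delta/(2|\zeta|)\le1$ and $v=\lambda\zeta$. Averaging the last inequality with $F(w)\ge-\alpha(|w|)$, with weights $\lambda$ and $1-\lambda$, gives $F(w)\ge\langle v,w\rangle-\delta r/2-2\alpha(|w|)$. Consequently
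$$F(w)\ge\max\{0,\langle v,w\rangle\}-\delta r-2\alpha(|w|).$$

Choose $j$ with $|v_j|\ge|v|/\sqrt n=2\tau$. There is $\theta\in[\frac14,\frac34]$ with $p_j+\theta v_j\in\tau\mathbb Z$. Set $\xi=p+\theta v$. Since $\max(0,t)\ge\theta t+|t|/4$ for all real $t$, we obtain (4.4).

To deduce (4.3) we must check that
$$2\alpha(|w|)\le\tfrac14|\langle v,w\rangle|+K\alpha(a)+Kb.$$
If $s\le2\sqrt n\,a$, then $|w|\le3\sqrt n\,a$, and the left side is at most $18n\alpha(a)$. Otherwise $|w|\le2s$, so the left side is at most $8\alpha(s)$, while
$$|\langle v,w\rangle|\ge2\tau s-\delta a/2\ge\tau s.$$
For $s\le2\rho$ we have $8\alpha(s)\le16s\omega(\rho)=\tau s/4$. For $s\ge2\rho$ we have $8\alpha(s)\le32b$. ∎

For $l\in\mathbb Z$, let $J_l=[l\rho,(l+1)\rho]$.

**(4.5) PROPOSITION.** *Let $1\le k\le n$, and suppose that $\dim\partial f\le k$ on a cube $Q$. There is a finite set of triples $(j,t,l)$, with $t\in\tau\mathbb Z$ and $|t|\le2\|\omega\|$, and for each triple a function*
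$$g(y)=ty_j-(K+1)\alpha(\operatorname{dist}(y_j,J_l))+\psi(y'),\tag{4.6}$$
*such that the following hold.*

(a) *We have $\psi\in\mathcal S_{n-1}(C\omega)$ and $g\in\mathcal S_n(C\omega)$, and $\dim\partial\psi\le k-1$ everywhere.*

(b) *For all $y$, $g(y)\le f(y)-\alpha(\operatorname{dist}(y_j,J_l))$.*

(c) *At each $x\in D\cap Q$, one of the functions satisfies $g(x)\ge f(x)-2\delta r(x)$. Each of them satisfies this at some $x\in D\cap Q$.*

PROOF. For each $x\in D\cap Q$, take $j$ and $\xi=\xi(x)$ from Lemma 4.2. Assign to $x$ a triple $(j,t,l)$ with $t=\xi_j$ and $x_j\in J_l$. Only finitely many triples occur. Fix one of them, and let $A$ be the set of points to which it is assigned. Define
$$\varphi(y')=\sup_{x\in A}\big\{f(x)-\delta r(x)-tx_j+\langle\xi(x)',y'-x'\rangle-K\alpha(|y'-x'|)\big\}.$$

Let $g_0$ be given by (4.6) with $\varphi$ in place of $\psi$. For $x\in A$ we have $(|y_j-x_j|-\rho)_+\le\operatorname{dist}(y_j,J_l)$. So (4.3) shows that $g_0$ satisfies (b). In particular $\varphi$ is finite, and it belongs to $\mathcal S_{n-1}((3K+2)\omega)$. By its definition, $g_0\ge f-\delta r$ on $A$.

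Let $\psi$ be obtained from $\varphi$ by Lemma 3.5, with
$$\varepsilon(y')=\delta\inf_{x\in A}\big(r(x)+|y'-x'|\big).$$
Since $\varepsilon(x')\le\delta r(x)$ on $A$, everything follows except the bound on $\dim\partial\psi$. That bound is trivial if $n=1$, and it holds by Lemma 3.2(c) wherever $\varepsilon>0$.

Suppose that $\varepsilon(y')=0$. There are points $x^m\in A$ with $r(x^m)\to0$ and $(x^m)'\to y'$. Passing to a subsequence, we may assume that $x^m\to x\in Q$, and that the corresponding vectors in (4.4) converge to $\xi$ and $v$. Then $x'=y'$, $x_j\in J_l$ and $v_j\ne0$. By (4.4) and (0.1), both $\xi+v/4$ and $\xi-v/4$ belong to $\partial f(x)$. Thus the $j$th coordinate is not constant on $\partial f(x)$, and
$$\dim\{\zeta\in\partial f(x):\zeta_j=t\}\le k-1.$$

On the other hand, $g\le f$ and $g(x^m)\ge f(x^m)-2\delta r(x^m)$, so $g(x)=f(x)$. Let $\zeta$ be any vector with $\zeta_j=t$ and $\zeta'\in\partial\psi(y')$. By (4.6) and Lemma 3.2(b),
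$$f(x+w)\ge g(x+w)\ge f(x)+\langle\zeta,w\rangle-o(|w|).$$
Hence $\zeta\in\partial f(x)$. Therefore $\dim\partial\psi(y')\le k-1$. ∎

**(4.7) PROPOSITION.** *Let $f\in\mathcal S_n(\omega)$ and $1\le k\le n$, and suppose that $\dim\partial f\le k$ on a cube $Q$. Then $f$ is, on $Q$, a strong $k$-fold supremum of functions in $C^1(\mathbb R^n)$.*

*For $k=n$ these functions can be chosen in $\mathcal H_n(C\omega)$ and of the form $u_1(y_1)+\dots+u_n(y_n)$. They then lie between $f-c$ and $f$ on $Q$, where $c$ depends only on $n$, $\omega$ and the side of $Q$.*

PROOF. List in one sequence $g_1,g_2,\dots$ the functions of Proposition 4.5 for $\delta=2^{-\nu}\|\omega\|$, $\nu=0,1,\dots$. For each of these $\delta$, Lemma 4.1(b) applies to $G_m=\max(g_1,\dots,g_m)$ for all large $m$, with $\Lambda=C$. So $G_m\to f$ strongly on $Q$.

The numbers $2\delta\rho$ are bounded, and $f-g_i$ is $C\|\omega\|$-Lipschitz. By Proposition 4.5(c), it follows that $f-c_1\le g_i\le f$ on $Q$, with $c_1$ depending only on $n$, $\omega$ and the side of $Q$.

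We finish by induction on $k$, for all $n$ at once. If $k=1$, each $\psi$ has a single-valued subdifferential and is therefore $C^1$. So each $g_i$ is $C^1$. If also $n=1$, then $\psi$ is constant and $g_i\in\mathcal H_1(C\omega)$.

If $k>1$, apply the induction hypothesis to each $\psi$ on the projection of $Q$. To all the functions in its representation, add the function of $y_j$ that appears in (4.6). This represents $g_i$ as a strong $(k-1)$-fold supremum on $Q$. The added function belongs to $\mathcal H_1(C\omega)$, so the further assertions for $k=n$ follow as well. ∎

Thus, for $k=n$, the modulus is kept on a cube up to a factor depending on $n$. For example, if $\omega$ is a multiple of $\min(t^\beta,1)$ with $0<\beta\le1$, the gradients of the representing functions have a common $\beta$-Hölder constant.

**(4.8) THEOREM.** *For a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ the following are equivalent.*

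(i) *$\partial f$ is strictly submonotone.*

(ii) *$f$ is a strong $n$-fold supremum of functions forming a relatively compact subset of $C^1(\mathbb R^n)$.*

(iii) *$f\in\mathcal L_n$.*

(iv) *$f\in\mathcal L_m$ for some $m$.*

*If these conditions hold, $1\le k\le n$, and $\dim\partial f(x)\le k$ for all $x$, then $f$ is a strong $k$-fold supremum of $C^1$ functions. In particular $f\in\mathcal L_k$.*

PROOF. The implications (ii) ⇒ (iii) ⇒ (iv) are clear, and (iv) ⇒ (i) is Proposition 1.1. Assume (i), and let $\dim\partial f\le k$ everywhere. This is always true for $k=n$.

For $z\in\mathbb Z^n$, put $P_z=z+[-1,1]^n$ and $Q_z=z+[-2,2]^n$. By Lemma 3.4, $f$ agrees on $z+[-3,3]^n$ with some $F_z\in\mathcal S_n(\omega_z)$. Let $(g_i^z)_i$ be the sequence constructed for $F_z$ and $Q_z$ in the proof of Proposition 4.7.

Choose $u\in C^1(\mathbb R^n)$ with $u\le f$. Choose smooth functions $\theta_z$ with values in $[0,1]$, equal to $1$ on $P_z$ and supported in $\operatorname{int}Q_z$. Set
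$$T_zg=u+\theta_z(g-u).$$
The operator $T_z$ preserves order, finite maxima and the class $C^1$. It carries strong convergence on $Q_z$ to strong convergence on $\mathbb R^n$. Hence each $T_zg_i^z$ lies below $f$ and is a strong $(k-1)$-fold supremum of $C^1$ functions on $\mathbb R^n$.

If $k=n$, all the $C^1$ functions so obtained form a relatively compact set. For a fixed $z$ this follows from Proposition 4.7 and the Arzelà–Ascoli theorem. On any given cube, all but finitely many $z$ contribute only the function $u$.

Arrange the functions $T_zg_i^z$ in one sequence, and let $G_m$ be its partial maxima. It remains to show that $G_m\to f$ strongly on each $P_z$. Fix $z$, and let $D,\rho,r$ refer to $F_z$ and $\delta=2^{-\nu}\|\omega_z\|$, with $\nu$ so large that $\rho\le1$. For all large $m$,
$$f-2\delta r\le G_m\le f\quad\text{on }D\cap P_z.$$

Let $G_m$ be differentiable at $x\in D\cap P_z$. Then $G_m(x)=T_{\tilde z}g_i^{\tilde z}(x)$ for one of the first $m$ terms. Take $h_0\in\mathcal H_n(C\omega_{\tilde z})$ touching $g_i^{\tilde z}$ from below at $x$. The function $h=T_{\tilde z}h_0$ touches $G_m$ from below at $x$, so $\nabla h(x)=\nabla G_m(x)$.

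Except for finitely many $\tilde z$, we have $h=u$ on $Q_z$. For each remaining $\tilde z$, the values $g_i^{\tilde z}(x)$ are bounded uniformly in $i$ and $x\in P_z$, so $h_0$ ranges over a relatively compact subset of $C^1(\mathbb R^n)$. The gradients of all the functions $h$ therefore have a common modulus of continuity $\eta$ on $Q_z$, independent of $m$, $x$ and $\delta$.

Since $x+\rho B\subset Q_z$, Lemma 4.1(a) now gives, for all large $m$,
$$\max_{P_z}|f-G_m|+\operatorname{Lip}_{P_z}(f-G_m)\le2\delta\rho+3\delta+\eta(\rho).$$
The right side tends to zero as $\nu\to\infty$. ∎

Consequently the lower-$C^1$ functions form the smallest class that contains $C^1(\mathbb R^n)$ and is closed under finite maxima and strong limits. Together with Theorem 2.3, and the example $|x|$ for $n=1$, we obtain
$$C^1(\mathbb R^n)=\mathcal L_0\subsetneq\mathcal L_1\subsetneq\dots\subsetneq\mathcal L_n=\mathcal L_{n+1}=\cdots.$$
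It remains to match the lower bound $1/N$ of Theorem 2.3.

**(4.9) THEOREM.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz with $\partial f$ strictly submonotone. Suppose that $f$ is $L$-Lipschitz on a neighborhood of a cube $Q$, and that $\dim\partial f\le k$ on $Q$, where $1\le k\le n$. For every $N\ge1$ there are $G_1,\dots,G_N\in\mathcal L_{k-1}$ with*
$$\operatorname{Lip}_Q\big(f-\max(G_1,\dots,G_N)\big)\le C_nL/N,$$
*where $C_n$ depends only on $n$.*

PROOF. If $L=0$ or $N<34n^{3/2}$, take all $G_i=0$. Otherwise apply Lemma 3.4 on a slightly larger cube. We may then assume that $f\in\mathcal S_n(\omega)$ with $\|\omega\|=16L$.

Apply Proposition 4.5 with $\delta=34n^{3/2}\|\omega\|/N$. Each $\psi$ belongs to $\mathcal L_{k-1}$: it is $C^1$ if $k=1$, and otherwise Lemma 3.2(c) and Theorem 4.8 apply. By Proposition 1.2, all the functions (4.6) belong to $\mathcal L_{k-1}$.

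Group these functions according to $j$, $t$ and the parity of $l$. The number of groups is at most
$$2n\big(4\|\omega\|/\tau+1\big)\le34n^{3/2}\|\omega\|/\delta=N.$$
Let $g_1,\dots,g_m$ be one group, and put $\kappa=\alpha(\rho/2)$. The intervals $J_l$ of the group are at mutual distance at least $\rho$. By Proposition 4.5(b), at each point all the $g_i$ are at most $f$, and all but at most one are at most $f-\kappa$.

For $a\in\mathbb R^m$, let $M(a)$ be the unique solution $s$ of
$$\sum_{i=1}^m(a_i-s+\kappa)_+^2=\kappa^2.$$
By the implicit function theorem $M$ is $C^1$. We have $M(a)\le s$ exactly when the left side is at most $\kappa^2$. It follows that $M$ is convex and nondecreasing in each variable, and that $G=M(g_1,\dots,g_m)$ satisfies
$$\max(g_1,\dots,g_m)\le G\le f.$$
By Proposition 1.2, $G\in\mathcal L_{k-1}$.

Adding a constant to all the $a_i$ adds it to $M(a)$. So $M$ is a supremum of affine functions $c+\sum\lambda_ia_i$ with $\lambda_i\ge0$ and $\sum\lambda_i=1$. By Lemma 3.2, $G\in\mathcal S_n(C\omega)$, with the constant of Proposition 4.5.

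Let $G_1,\dots,G_N$ be the functions obtained from the groups, with repetitions if necessary. Their maximum satisfies the hypotheses of Lemma 4.1(b) with $\Lambda=C$. Hence
$$\operatorname{Lip}_Q\big(f-\max(G_1,\dots,G_N)\big)\le(3+C)\delta\le C_nL/N.\qquad∎$$
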